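# Null Protocols in Batch Learning with Restricted Training Sets: Dynamical Replica Theory Can Predict Any Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case accuracy of the closed macroscopic laws of Coolen and Saad, for a perceptron trained in batch mode on $p=\alpha N$ examples. For every $\alpha>0$ we find finite sequences of the four learning rules $\pm\mathrm{sgn}(y)$, $\pm x$ which return every weight vector exactly to its starting point, on every training set. Along them, the conditionally-Gaussian solution of the laws takes the generalization error from $1/2$ to any prescribed value in $(0,1)$. The same happens at every finite level of a hierarchy of maximum-entropy closures, whose second level brings in the Green's function. For the original laws we show that the entropy is the only invariant of such protocols on the relevant five-dimensional family of states. For $\alpha<1$, two phases of convex gradient descent already yield an impossible prediction. Finally, for Gaussian inputs and protocols built from these four rules, no forecast based on the observables of a finite level has a smaller worst-case error than the constant guess $1/2$.

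## 1 Introduction

When a perceptron is trained on a fixed set of $p=\alpha N$ examples, its weights become correlated with those examples. The overlaps $Q=\mathbf J^2$ and $R=\mathbf J\cdot\mathbf B$ of student and teacher then no longer obey closed equations. Coolen and Saad [1] added the joint distribution $P[x,y]$ of student and teacher fields to the observables, and closed the resulting laws by dynamical replica theory. Their theory comes with three reasons for confidence:

- *It passes exact tests.* It is correct for $\alpha\to\infty$ [1] and for batch Hebbian learning at any $\alpha$ [2]. For other rules it agrees closely with simulations [2].
- *It has a meaning even where it is inexact.* It can then be read as a maximum-entropy approximation [1, Section 4].
- *It can be refined.* The authors propose adding further observables, in particular the Green's function $\mathcal A$ which drives $P$ [1, Section 4].

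Closures of this type are known not to be exact in general. The closest earlier work is that of Coolen and Franz [3], who solved a linear spin model and found correct equilibria but incorrect long-time relaxation. Exact descriptions of learning use order parameters with two time arguments [4], and have been proved under regularity assumptions on the rule [5, 6, 7]. These results leave open how wrong the single-time laws can be, whether their predictions are at least attainable by some learner, and whether extra observables give protection.

Here we answer these questions for batch learning with linear rules whose coefficients vary in time. Time-dependent global parameters are allowed in [1, Section 2.2]. Our test is a *null protocol*, a sequence of learning phases whose net effect on the weights is exactly zero. Its true outcome needs no calculation. We show that the closed laws can nevertheless credit it with arbitrarily good generalization.

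No learner could achieve this. Take the teacher uniform on the sphere. For fixed inputs and internal randomness, a learner has at most $2^p$ possible outputs, and a spherical cap of angle $\vartheta<\pi/2$ has measure at most $(\sin\vartheta)^{N-1}$. With probability tending to one, therefore,

$$E_{\rm g}\ge \pi^{-1}\arcsin(2^{-\alpha})-o(1).\tag{1}$$

The exact optimum is given in [8].

Our proof adapts the bracket method of Chow and Sussmann [9]. The work lies in showing that brackets which vanish microscopically generate, after closure, every direction of constant entropy. That maximum-entropy closures inherit an entropy balance is classical [10], as is the spectral solution of linear learning [11].

Section 2 sets up a hierarchy of closures and identifies its first level with the theory of [1]. Section 3 states and proves our four theorems. The averages over the training set are collected in an Appendix.

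## 2 Learning Protocols and Their Macroscopic Laws

### 2.1 Definitions

The training inputs are $\boldsymbol\xi^1,\dots,\boldsymbol\xi^p\in\mathbb R^N$, and $\langle\cdot\rangle$ denotes the average over them. The fields are $x=\mathbf J\cdot\boldsymbol\xi$ and $y=\mathbf B\cdot\boldsymbol\xi$, with $|\mathbf B|=1$. The generalization error is $E_{\rm g}=\pi^{-1}\arccos(R/\sqrt Q)$. Batch learning with the rule $\mathcal G[x,y]=\theta\,\mathrm{sgn}(y)+\kappa x$ reads

$$\frac{d\mathbf J}{dt}=\theta\,\mathbf b+\kappa\, C\mathbf J,\qquad \mathbf b=\langle\boldsymbol\xi\,\mathrm{sgn}(y)\rangle,\qquad C=\langle\boldsymbol\xi\boldsymbol\xi^{\top}\rangle .\tag{2}$$

The steps of size $1/N$ used in [1] reproduce (2) up to $O(1/N)$ on finite times when $\|C\|$ is bounded. The derivation in [1] assumes a bounded $\mathcal G$. We apply the resulting equations to rules of linear growth, as is done in [2] for AdaTron learning.

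For $t\in\mathbb R$, the *Hebbian phase* $\mathsf H(t)$ runs the rule $\mathrm{sgn}(t)\,\mathrm{sgn}(y)$ for a time $|t|$. The *field phase* $\mathsf F(t)$ runs the rule $\mathrm{sgn}(t)\,x$ for a time $|t|$. They send $\mathbf J$ to $\mathbf J+t\mathbf b$ and to $e^{tC}\mathbf J$, respectively.

A *protocol* is a finite sequence of phases, independent of $N$ and of the data. It is *null* if it acts as the identity on $\mathbb R^N$ for every $N$ and every training set. Our basic example, read from left to right, is

$$\mathsf H(t),\quad \mathsf F(\tau),\ \mathsf H(\sigma),\ \mathsf F(-\tau),\quad \mathsf H(-t),\quad \mathsf F(\tau),\ \mathsf H(-\sigma),\ \mathsf F(-\tau).\tag{3}$$

It translates $\mathbf J$ successively by $t\mathbf b$, $\sigma e^{-\tau C}\mathbf b$, $-t\mathbf b$ and $-\sigma e^{-\tau C}\mathbf b$. Every null protocol has $\int\kappa\,dt=0$, since the linear part of its action is $\exp(C\int\kappa\,dt)$.

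### 2.2 A Hierarchy of Observables

For $k\ge1$ the *observables of level $k$* are

$$\mathbf B\cdot C^j\mathbf J\ \ (0\le j\le k),\qquad \mathbf b\cdot C^j\mathbf J\ \ (0\le j<k),\qquad \mathbf J\cdot C^j\mathbf J\ \ (0\le j\le k).\tag{4}$$

Level 1 consists of $R$, $Q$, $\langle xy\rangle$, $\langle x\,\mathrm{sgn}(y)\rangle$ and $\langle x^2\rangle$. Level 2 adds three moments of $\mathcal A$, up to terms fixed by level 1. For Gaussian inputs and any protocol started from a random student, level 1 determines all of $P$ and level 2 determines all of $\mathcal A$ (Appendix A.2).

To describe the limit $N\to\infty$ we put

$$\varepsilon=\alpha^{-1/2},\qquad c=\sqrt{2/\pi},\qquad c'=\sqrt{1-c^2},$$
$$n=(1,0),\qquad u=(c,c'),\qquad u^\perp=(c',-c).$$

Let $\mathcal H$ be the Hilbert space of square-summable sequences $\mu=(\mu_0,\mu_1,\dots)$ with $\mu_j\in\mathbb R^2$ and $\mu_0\in\mathbb R n$. Its inner product is written $(\cdot,\cdot)$. The roles of $C$, $\mathbf B$ and $\mathbf b$ are played by

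$$(T\mu)_0=\mu_0+\varepsilon(n\cdot\mu_1)n,\qquad (T\mu)_j=\varepsilon\mu_{j-1}+(1+\varepsilon^2)\mu_j+\varepsilon\mu_{j+1}\quad(j\ge1),$$
$$\beta=(n,0,0,\dots),\qquad h=(cn,\varepsilon u,0,\dots).\tag{5}$$

This correspondence is checked in Appendix A.1.

The operator $T$ is the direct sum of two standard Jacobi matrices, one for each coordinate of $\mathbb R^2$. The first has as its spectral measure the Marchenko–Pastur law $\nu$, with mean $1$ and variance $\varepsilon^2$. The second has the semicircle law $d\hat\nu=\lambda\,d\nu$. Both have densities on $[(1-\varepsilon)^2,(1+\varepsilon)^2]$, and for $\alpha<1$ the law $\nu$ also has an atom $1-\alpha$ at zero.

Let $V_k=\{\mu:\mu_j=0\text{ for }j>k\}$, with orthogonal projection $\Pi$, and put $\Pi'=1-\Pi$. This space is spanned by the $T^j\beta$ with $j\le k$ and the $T^jh$ with $j<k$. The linear observables in (4) thus amount to a vector $m\in V_k$, with $m_0=Rn$.

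### 2.3 Closure by Maximum Entropy

The maximum-entropy ensembles for the observables (4) are Gaussian. Their covariance is $[Na(C)]^{-1}$, where $a(\lambda)=\sum_{j\le k}a_j\lambda^j$ is a polynomial of Lagrange multipliers. Their mean $\mu$ satisfies $a(T)\mu\in V_k$.

We therefore define a *state* to be a pair $z=(m,a)$, with $m\in V_k$ and with $a$ of degree at most $k$ and strictly positive on the support of $\nu$. The states form an open convex set $\mathcal M_k\subset\mathbb R^{3k+2}$. Let $\Lambda$ be the inverse of $\Pi'a(T)\Pi'$ on $V_k^\perp$, extended by zero on $V_k$. The mean, the expectation of $\mathbf J\cdot f(C)\mathbf J$, and the entropy per weight (up to a constant) are

$$\mu=m-\Lambda a(T)m,\qquad D(f)=(\mu,f(T)\mu)+\int\frac fa\,d\nu,\qquad \Sigma=-\frac12\int\log a\,d\nu .\tag{6}$$

We write $D_j=D(\lambda^j)$, so that $Q=D_0$. The *untrained states* are $m=R\beta$, $a\equiv1/s$. They have $Q=R^2+s$ and describe a student drawn independently of the inputs.

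The *level-$k$ theory* is defined by evaluating the exact time derivatives of (4) in this ensemble:

$$\dot m=\theta h+\kappa\,\Pi T\mu,\qquad \dot D_j=2\theta\,(h,T^j\mu)+2\kappa D_{j+1}\quad(0\le j\le k).\tag{7}$$

To see that (7) defines a flow, differentiate $\Pi\mu=m$ and $\Pi'a(T)\mu=0$. This gives

$$d\mu=dm-\Lambda a(T)\,dm-\Lambda\,da(T)\,\mu,$$
$$dD(f)=2\big(f(T)\mu,\ dm-\Lambda a(T)\,dm\big)-\Gamma(f,da),\tag{8}$$

where

$$\Gamma(f,g)=2\big(f(T)\mu,\Lambda g(T)\mu\big)+\int\frac{fg}{a^2}\,d\nu$$

is positive definite. Hence $z\mapsto(m,D_0,\dots,D_k)$ has an invertible Jacobian. It is also injective, because at fixed $m$ the quantity $D(a'-a)$ strictly decreases along the segment from $a$ to $a'$. So (7) has the form

$$\dot z=\theta X(z)+\kappa Y(z),$$

with smooth vector fields $X,Y$ on $\mathcal M_k$. We say that a protocol *takes $z$ to $z'$* if the solution starting at $z$ stays in $\mathcal M_k$ and ends at $z'$.

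Setting $f=a$ in (8) and using $\Lambda a(T)\mu=0$, we find

$$2\,d\Sigma=\sum_{j\le k}a_j\,dD_j-2\big(a(T)\mu,dm\big).\tag{9}$$

Insert (7), and use $a(T)\mu\in V_k$ and $\int\lambda\,d\nu=1$. The result is $\dot\Sigma=\kappa$. In particular, null protocols conserve $\Sigma$.

### 2.4 Link with the Coolen–Saad Equations

The batch equations of [1, Section 3.1], at unit learning rate, are

$$\dot Q=2\langle x\mathcal G\rangle,\qquad \dot R=\langle y\mathcal G\rangle,\qquad \partial_tP[x|y]=-\partial_x\big(\mathcal V\,P[x|y]\big),$$
$$\mathcal V=\frac{\mathcal G}\alpha+U(x-Ry)+\langle y\mathcal G\rangle y+\big[\langle(x-Ry)\mathcal G\rangle-(Q-R^2)U\big]\Phi,\qquad U=\langle\Phi\mathcal G\rangle .\tag{10}$$

Suppose that $P[x|y]$ is Gaussian, with mean $\bar x(y)$ and constant variance $\Delta^2$. By [1, Sections 3.2–3.4], the unique functional saddle point is then Gaussian with some variance $\sigma_M^2$. With $s=Q(1-q)$, $\Omega=qQ-R^2$ and $\phi=\sigma_M^2/s$, the formulae given there become

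$$\Delta^2=s\phi+\Omega\phi^2,\qquad \Phi=\phi\,\frac{x-\bar x(y)}{\Delta^2},$$
$$\langle(x-Ry)^2\rangle+(1-\varepsilon^2)\Omega=(s+2\Omega)\phi .\tag{11}$$

The last of these is the saddle-point equation for the replica overlap $q$. We now show that every solution of the level-1 theory gives a solution of (10) and (11).

**The states.** An affine function which is positive on the support of $\nu$ can be written uniquely as

$$a(\lambda)=\frac1{\varepsilon s}\Big[\varepsilon+r-\frac{r\lambda}\phi\Big],\qquad s>0,\quad|r|<1,\quad\phi=1+\varepsilon r>0.\tag{12}$$

Indeed, its values at $(1\pm\varepsilon)^2$ are $(1\mp r)^2/(s\phi)$, which fixes $r\in(-1,1)$ and $s\phi>0$. For $\varepsilon\le1$ we have $\phi>0$ automatically. For $\varepsilon>1$, the condition $a(0)>0$ is equivalent to $s>0$.

Write $m=(Rn,v)$. Substitution in (5) shows that

$$\mu=(Rn,v,rv,r^2v,\dots),\qquad a(T)^{-1}\beta=s\,(n,rn,r^2n,\dots).$$

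Thus $\int\lambda^ja^{-1}d\nu$ equals $s$, $s\phi$ and $s\phi(\phi+\varepsilon^2)$ for $j=0,1,2$. Put

$$\zeta=Rn+\varepsilon v,\qquad\Omega=\frac{|v|^2}{1-r^2},\qquad\Delta^2=s\phi+\Omega\phi^2 .$$

The entries of $T\mu$ are $(n\cdot\zeta)n$, then $\varepsilon\zeta+\phi v$, and then $r^{j-2}\phi(\varepsilon+r)v$ for $j\ge2$. Consequently

$$Q=R^2+\Omega+s,\qquad D_1=|\zeta|^2+\Delta^2,$$
$$D_2=(n\cdot\zeta)^2+|\varepsilon\zeta+\phi v|^2+\phi^2(\varepsilon+r)^2\Omega+s\phi(\phi+\varepsilon^2).\tag{13}$$

Let $\hat y=(\mathrm{sgn}(y)-cy)/c'$, so that $y$ and $\hat y$ are orthonormal under the Gaussian law. To the state $z$ we assign $q=1-s/Q$ and the Gaussian $P[x|y]$ with mean $\zeta_1y+\zeta_2\hat y$ and variance $\Delta^2$. Untrained states have $v=0$ and $r=0$. They give the usual initial condition, with mean $Ry$ and variance $Q-R^2$.

**The saddle point.** Since $\langle(x-Ry)^2\rangle=\varepsilon^2|v|^2+\Delta^2$, the last equation in (11) reduces to $|v|^2=\Omega(1-r^2)$. This holds by construction.

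No other $q\in[R^2/Q,1)$ solves it. At fixed $Q,R,P$, the first equation in (11) gives
$$\frac{d\phi}{d\Omega}=-\frac{\phi(\phi-1)}{s+2\Omega\phi},$$
so $1-r^2$ is non-decreasing in $\Omega$. It is positive at our solution. Hence $\Omega(1-r^2)$ is too large for every larger $\Omega$ and too small for every smaller one.

**The dynamics.** We have $U=\kappa\phi$, and $\mathcal V$ is affine in $x$ with a slope independent of $y$. Our Gaussian therefore solves the equation for $P$ precisely when $\partial_t\bar x=\mathcal V|_{x=\bar x}$ and $\partial_t\Delta^2=2\Delta^2\partial_x\mathcal V$. So (10) becomes

$$\dot R=\theta c+\kappa\,n\cdot\zeta,\qquad \dot v=\theta\varepsilon u+\kappa(\varepsilon\zeta+\phi v),\qquad \dot Q=2\theta\,u\cdot\zeta+2\kappa D_1,$$
$$\tfrac12\partial_t\Delta^2=\varepsilon\phi\,v\cdot(\theta u+\kappa\zeta)+\kappa\big[(\varepsilon^2+2\phi)\Delta^2-(\Omega+s)\phi^2\big].\tag{14}$$

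The first line is (7) for $m$ and $D_0$. By (13), the remaining equation of (7) is

$$\tfrac12\dot D_1-\zeta\cdot\dot\zeta=\varepsilon\phi\,v\cdot(\theta u+\kappa\zeta)+\kappa\big[\Omega\phi^2(\varepsilon^2+2\phi-1)+s\phi(\varepsilon^2+\phi)\big],$$

which is the second line of (14). The level-1 theory is thus exactly the Coolen–Saad theory on this family of conditionally-Gaussian states. All our statements about their predictions refer to these solutions.

Two further formulae will be needed. The entropy depends on $a$ only, so we may integrate (9) at $m=0$, where $D_0=s$ and $D_1=s\phi$. This gives

$$2\Sigma=\log s+\alpha\,(\log\phi-\phi+1).\tag{15}$$

For $Q_\perp=Q-|m|^2=s+r^2\Omega$, equations (7) give

$$\dot Q_\perp=2\kappa\big[(\Pi'\mu,T\mu)+s\phi\big]=2\kappa\phi\,\big[s+r(\varepsilon+r)\Omega\big].\tag{16}$$

## 3 Predictions of the Closed Laws

### 3.1 Summary of the Results

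**Theorem 1.** *Let $\alpha,s,\delta>0$, $k\ge1$ and $R_0,R_1\in\mathbb R$. There is a null protocol which, in the level-$k$ theory, takes the untrained state with $(R,Q)=(R_0,R_0^2+s)$ to the untrained state with $(R,Q)=(R_1,R_1^2+s)$. It can be chosen as a succession of null protocols, each of duration less than $\delta$.*

With $R_0=0$, the true error after the protocol is $1/2$, while the predicted error is any chosen number in $(0,1)$. It can in particular violate (1). By the last sentence of the theorem, the true weights stay within $O(\delta)$ of their initial value throughout, provided $\|C\|$ is bounded.

**Theorem 2.** *Let $\alpha>0$. In the Coolen–Saad theory, one state in $\mathcal M_1$ can be taken to another by a null protocol if and only if the two have the same entropy (15).*

These protocols use the rule $+x$, which increases the fields. The next result uses only descent on convex losses.

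**Theorem 3.** *Let $\alpha<1$, and start from an untrained state with $R=0$. Run the rule $\mathrm{sgn}(y)$ for any positive time, and the rule $-x$ thereafter. The Coolen–Saad solution exists for all times, keeps $Q$ bounded, and satisfies*
$$\langle x^2\rangle\to0,\qquad \liminf_{t\to\infty}R>0,\qquad\limsup_{t\to\infty}E_{\rm g}<\tfrac12 .$$
*For Gaussian inputs and a uniformly drawn teacher, however, every learner with bounded $Q$ which sees only inputs and labels obeys $R^2\le\langle x^2\rangle/(\varepsilon-1)^2+o(1)$ in probability.*

Finally we drop the maximum-entropy principle. A first protocol is run from a random unit vector $\mathbf J_0$, and a second protocol follows. A *level-$k$ forecast* of the final $E_{\rm g}$ is an arbitrary function of the second protocol and of the true limiting values, after the first protocol, of $Q,R,P,\mathcal A$ and the observables (4). Define $E_*\in(0,\frac12)$ by

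$$\cos^2(\pi E_*)=\int\frac{d\hat\nu}{\lambda+\gamma},\qquad\gamma=\frac{\pi/2-1}\alpha .$$

This is the error of optimally regularized ridge regression (see [12]).

**Theorem 4.** *For Gaussian inputs, every $\alpha>0$ and every $k$, the smallest worst-case error of a level-$k$ forecast over all pairs of protocols is exactly $\frac12-E_*$. The constant forecast $\frac12$ attains it.*

### 3.2 Directions Generated by Null Protocols

Write $e^{tX}$ for the flow of $X$, and let a star denote the pull-back of a vector field. A *null family at $z$* is a null protocol whose signed phase lengths depend smoothly on a small parameter $\sigma$, and whose macroscopic map at $\sigma=0$ is the identity near $z$. Its *velocity* is the $\sigma$-derivative at $0$ of the image of $z$.

Let $\mathcal D_\delta(z)$ be the linear span of the velocities of all null families at $z$ with duration less than $\delta$. It is a subspace of $\ker d\Sigma$, and has four properties.

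**(a)** *It contains $Z(z)$, where $Z=[X,[X,Y]]$.* With $X_\tau=(e^{\tau Y})^*X$, the family (3) has velocity $(e^{tX})^*X_\tau-X_\tau$. This lies in $\mathcal D_\delta(z)$ for all small $t,\tau$. So does its mixed derivative at $t=\tau=0$, which is $-Z$.

**(b)** *If a protocol of duration $\ell$ takes $z$ to $z'$, it pulls $\mathcal D_\delta(z')$ back into $\mathcal D_{\delta+2\ell}(z)$.* Run the protocol, then a null family at $z'$, and then the inverse protocol.

**(c)** *If a smooth vector field $F$ lies in $\mathcal D_\delta$ near $z$, then $[Y,F]$ lies in $\mathcal D_{2\delta}$ near $z$.* Apply (b) to $\mathsf F(\tau)$ and differentiate at $\tau=0$.

**(d)** *If $\mathcal D_\delta(z)=\ker d\Sigma$, null protocols of duration less than $(3k+1)\delta$ take $z$ to every nearby state of the same entropy.* Compose $3k+1$ families whose velocities form a basis, and apply the inverse function theorem.

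The next lemma reduces the hypothesis of (d) to a property of $w=\mu_{k+1}$, the first entry of the mean which the closure has to supply. Put $w_\parallel=u\cdot w$ and $w_\perp=u^\perp\cdot w$. Primes on these functions denote $t$-derivatives along the Hebbian trajectory $e^{tX}z$.

**Lemma.** *Suppose that $a_k\neq0$ at $z$, and that the three functions*
$$w_\parallel''(t),\qquad t\,w_\parallel''(t),\qquad w_\perp''(t)\tag{17}$$
*are defined and linearly independent on $|t|<\delta$. Then $\mathcal D_{3\cdot2^k\delta}(z)=\ker d\Sigma$.*

*Proof.* We first compute $Z=XXY-2XYX+YXX$. Since $Xm=h$ is constant, $Zm=\Pi T\,X^2\mu$. Now $X^2\mu\in V_k^\perp$, so the only possibly non-zero entry of $Zm$ is $Zm_k=\varepsilon X^2w$.

For $j<k$ we have $T^jh\in V_k$, and hence $XD_j=2(T^jh,m)$. From (7),

$$XXY\,D_j=4(T^{j+1}h,X\mu),\qquad XYX\,D_j=2(T^{j+1}h,X\mu),\qquad YXX\,D_j=0 .$$

Therefore $ZD_j=0$ for $j<k$. Also $Z\Sigma=0$.

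By (9) and $a_k\ne0$, the functions $(m,D_0,\dots,D_{k-1},\Sigma)$ are coordinates near $z$. The Hebbian flow leaves $\Sigma$ fixed and acts on the others by

$$m\mapsto m+th,\qquad D_j\mapsto D_j+2t(T^jh,m)+t^2(T^jh,h).$$

The entry $(T^jh)_k$ vanishes for $j<k-1$ and equals $\varepsilon^ku$ for $j=k-1$. It follows that

$$(e^{tX})^*Z=\varepsilon\,w''(t)\cdot\frac\partial{\partial m_k}-2\varepsilon^{k+1}\,t\,w_\parallel''(t)\,\frac\partial{\partial D_{k-1}} .$$

By (a) and (b) these vectors lie in $\mathcal D_{3\delta}(z)$. By the independence of (17) they span the three *top directions*, namely the two components of $\partial/\partial m_k$ and $\partial/\partial D_{k-1}$. Independence is witnessed by a non-zero determinant at three times, so the same conclusion holds throughout a neighbourhood of $z$.

Outside the top directions, the components of $Y$ are known explicitly:

$$Ym_j=(Tm)_j\ \ (j<k),\qquad YD_j=2D_{j+1}\ \ (j<k-1),\qquad Y\Sigma=1 .$$

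We now descend in $j$, working modulo the directions already obtained. The bracket $[\partial/\partial D_j,Y]$ equals $2\,\partial/\partial D_{j-1}$. The bracket $[\partial/\partial m_j,Y]$ equals $\varepsilon\,\partial/\partial m_{j-1}$, componentwise; for $j=1$ only the component along $n$ is needed. After $k$ applications of (c) we have every coordinate direction except $\partial/\partial\Sigma$. ∎

### 3.3 The Neighbourhood of an Untrained State

We now prove Theorem 1. The lemma does not apply at an untrained state $z_*=(R\beta,1/s)$, since $a_k=0$ there. We shall apply it at nearby states which can be reached from $z_*$.

**Step 1: the Hebbian flow.** Let $\bar u\in\mathcal H$ have entry $u$ at position $k+1$ and zeros elsewhere. For a polynomial $f$ of degree at most $k$, with coefficient $f_k$ of $\lambda^k$, we have $\Pi'f(T)h=f_k\varepsilon^{k+1}\bar u$. Comparing (7) with (8) now gives

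$$Xa=a_k\psi,\qquad Xw=-a_k\Big[\Lambda\big(\varepsilon^{k+1}\bar u+\psi(T)\mu\big)\Big]_{k+1}.\tag{18}$$

Here $\psi$ is the polynomial of degree at most $k$ determined by

$$\Gamma(f,\psi)=-2\varepsilon^{k+1}\big(f(T)\mu,\Lambda\bar u\big)\qquad\text{for all }f\text{ of degree}\le k .\tag{19}$$

It depends smoothly on $z$, also where $a_k=0$.

A walk of at most $k$ nearest-neighbour steps which ends beyond position $k$ cannot visit position $0$. So for $\deg f\le k$, the $2\times2$ blocks of $\Pi'f(T)$ are multiples of the identity, and the column at position $0$ vanishes. The same is then true of $\Lambda$ and $\Lambda f(T)$.

Write $m_j^\perp=u^\perp\cdot m_j$ for $1\le j\le k$. By (6), each $u^\perp\cdot\mu_i$ with $i\ge1$ is a linear combination of the $m_j^\perp$, with smooth coefficients. Since $\bar u$ has no component along $u^\perp$, (18) gives

$$Xw_\perp=a_k\sum_{j=1}^k\chi_j(z)\,m_j^\perp,\qquad\chi_j=-\big[\Lambda\psi(T)(1-\Lambda a(T))\big]_{k+1,j},\tag{20}$$

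where each block is read as a scalar. The $m_j^\perp$ are constant under the Hebbian flow, because $h_1=\varepsilon u$.

**Step 2: the Hebbian line through $z_*$.** On this line $a\equiv1/s$, $\mu=m=R\beta+th$ and $\Lambda=s\Pi'$. Moreover $\Pi'f(T)\mu=tf_k\varepsilon^{k+1}\bar u$. Equation (19) becomes

$$2st^2\varepsilon^{2k+2}f_k\psi_k+s^2\!\int\! f\psi\,d\nu=-2st\,\varepsilon^{2k+2}f_k .$$

Thus $\psi$ is orthogonal in $L^2(\nu)$ to all polynomials of degree less than $k$. It equals $\psi_k$ times the monic orthogonal polynomial of degree $k$, whose squared norm is $\varepsilon^{2k}$ by (5). With $d=\alpha s/2$ we obtain

$$\psi_k=-\frac t{t^2+d},\qquad\chi_1=-s\varepsilon^k\psi_k,\qquad\rho(t):=\exp\int_0^t\!\psi_k=\Big(1+\frac{t^2}d\Big)^{-1/2}.\tag{21}$$

**Step 3: suitable nearby states.** We claim that there are states $z_\tau=e^{\tau Y}e^{\sigma X}z_*$, with $0\le\sigma\le\tau$, such that for small $\tau>0$

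$$a_k\ne0,\qquad m_1^\perp\ne0,\qquad m_j^\perp/m_1^\perp\to0\ \ \text{as }\tau\to0\quad(2\le j\le k).\tag{22}$$

First take $\sigma=0$. The exact evolution of the Gaussian ensemble is

$$a^{\rm ex}=s^{-1}e^{-2\tau\lambda},\qquad \mu^{\rm ex}=Re^{\tau T}\beta .$$

Its observables satisfy (7) with $(\theta,\kappa)=(0,1)$. Let $\tilde a$ and $\tilde v$ be the Taylor polynomials of order $k$ in $\tau$ of $a^{\rm ex}$ and of $a^{\rm ex}(T)\mu^{\rm ex}=(R/s)e^{-\tau T}\beta$. Then $\tilde a$ has degree at most $k$ in $\lambda$, and $\tilde v\in V_k$. So $\tilde a$ and $\tilde\mu=\tilde a(T)^{-1}\tilde v$ define a smooth curve in $\mathcal M_k$ for small $\tau$.

This curve agrees with the exact evolution up to $O(\tau^{k+1})$, and therefore solves (7) with a residual $O(\tau^k)$. By Grönwall's inequality it lies within $O(\tau^{k+1})$ of $e^{\tau Y}z_*$. At the latter state, consequently,

$$a_k=\frac{(-2\tau)^k}{s\,k!}+O(\tau^{k+1})\ne0 .$$

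If $R\ne0$ we keep $\sigma=0$. If $R=0$ we choose $\sigma\in(0,\tau]$ so small that $a_k\ne0$ persists.

In both cases the field phase starts with $\hat R:=R+\sigma c\ne0$, with $|m|=O(|\hat R|)$, and with all $m_j^\perp=0$. During that phase $m$ obeys $\dot m=\Pi T(1-\Lambda a(T))m$, a linear equation with bounded coefficients. Hence $m_0=\hat R(1+O(\tau))n$. By Step 1,

$$\dot m_j^\perp=\varepsilon\,(u^\perp\!\cdot m_0)\,\delta_{j1}+O\big(\max_{1\le i\le k}|m_i^\perp|\big).$$

Integration gives $m_1^\perp=\varepsilon c'\hat R\tau+O(|\hat R|\tau^2)$, and $m_j^\perp=O(|\hat R|\tau^2)$ for $j\ge2$. This proves (22).

**Step 4: independence.** Fix $\delta>0$ and let $\tau\to0$. On $|t|\le\delta$ the Hebbian trajectories through $z_\tau$ converge, with all derivatives, to the line of Step 2. From (18) and (20)–(22) we get, again with all derivatives,

$$\frac{a_k(t)}{a_k(0)}\to\rho,\qquad\frac{w_\parallel'}{a_k(0)}\to-s\varepsilon^{k+1}\rho\,(1+t\psi_k)=-s\varepsilon^{k+1}(t\rho)',\qquad\frac{w_\perp'}{a_k(0)\,m_1^\perp}\to-s\varepsilon^k\rho' .$$

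Now $(t\rho)''=-3t\rho^5/d$ and $\rho''=(2t^2-d)\rho^5/d^2$. After division by non-zero constants, the functions (17) therefore converge to

$$t\,\rho^5,\qquad t^2\rho^5,\qquad(2t^2-d)\,\rho^5 .$$

These are linearly independent, so the lemma applies at $z_\tau$ for all small $\tau$.

**Step 5: conclusion.** A protocol changes $\Sigma$ by a constant, so its differential maps $\ker d\Sigma$ isomorphically onto $\ker d\Sigma$. Both $\delta$ and $\tau$ can be taken arbitrarily small. Property (b) then gives $\mathcal D_\delta(z_*)=\ker d\Sigma$ for every $\delta>0$ and every untrained state $z_*$.

The untrained states with a given $s$ form a line, on which $\Sigma=\frac12\log s$. Call two of them equivalent if a succession of null protocols, each shorter than $\delta$, takes one to the other. This is an equivalence relation, since protocols can be inverted. Its classes are open by (d), and the line is connected. There is thus only one class, which proves Theorem 1. ∎

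### 3.4 The Entropy as the Only Invariant

We turn to Theorem 2, so $k=1$ and $w=rv$. Conservation of $\Sigma$ was shown in Section 2.3. By (15), each level set of $\Sigma$ is a graph over the variables $(R,v,r)$, and so is connected. By (b) and (d), it suffices to take an arbitrary state to one at which the lemma applies.

We first arrange that $r\ne0$ and $v^\perp:=u^\perp\cdot v\ne0$. A short Hebbian phase makes $R\neq0$. If $v^\perp=0$, then (14) gives $Yv^\perp=\varepsilon c'R\ne0$. If $r=0$, then $a$ is constant and $\Gamma(\lambda-1,1)=0$. Equations (7) and (8) with $f=\lambda-1$ give in that case

$$(Ya_1)\,\Gamma(\lambda-1,\lambda-1)=-2|\Pi'T\mu|^2-2s\varepsilon^2<0 .$$

Since $a_1=-r/(\varepsilon s\phi)$, this means that

$$Yr>0\quad\text{whenever } r=0.\tag{23}$$

A short field phase now makes both $r$ and $v^\perp$ non-zero.

The Hebbian flow conserves $\Sigma$, $v^\perp$ and, by (16), $Q_\perp$. By (18) it also preserves the property $r\ne0$. Along it, (15) gives

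$$Q_\perp=e^{2\Sigma}e^{\alpha(\phi-1-\log\phi)}+\frac{r^2|v|^2}{1-r^2}.\tag{24}$$

As $|v|\ge|v^\perp|>0$, this keeps $|r|$ away from $1$ and $\phi$ away from $0$. Also $e^{2\Sigma}\le s\le Q_\perp$. The flow therefore exists for all $t$, and we follow it to the point where $u\cdot v=0$.

Measure $t$ from that point, so that $u\cdot v=\varepsilon t$ and $|v|^2=(v^\perp)^2+\varepsilon^2t^2$. The right-hand side of (24) has a positive derivative in $|v|^2$, and its derivative in $r$ has the sign of $r$. By the implicit function theorem, $r(t)=r_0+r_2t^2+O(t^4)$ with $r_2\ne0$. Hence

$$w_\parallel''=6\varepsilon r_2t+O(t^3),\qquad w_\perp''=2r_2v^\perp+O(t^2).$$

The functions (17) vanish at $t=0$ to the distinct orders $1$, $2$ and $0$. They are therefore independent, and the lemma applies. ∎

### 3.5 Hebbian Learning Followed by Unlearning

We next prove Theorem 3, in which $\varepsilon>1$. Let $s_0$ be the initial value of $Q$. After a Hebbian phase of length $t_0$ the state is $R=ct_0$, $v=\varepsilon t_0u$, $r=0$, $s=s_0$. We restart the clock there and set $(\theta,\kappa)=(0,-1)$.

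**Existence.** By (23), $r<0$ for $t>0$, so $-1/\varepsilon<r<0$ and $0<\phi<1$. Since $\dot Q=-2D_1\le0$, both $m$ and $s$ are bounded. The law $\dot\Sigma=-1$ reads

$$s\,\phi^\alpha e^{\alpha(1-\phi)}=s_0e^{-2t}.\tag{25}$$

It keeps $s$ and $\phi$ away from zero on finite intervals, so the solution exists for all times. Moreover $D_1$ is integrable and $\dot D_1=-2D_2\le0$. Hence $\langle x^2\rangle=D_1\to0$.

**Integrability of $\phi$.** From $-1/\varepsilon<r<0$ we have $-r(\varepsilon+r)\ge(\varepsilon^2-1)r^2$. Equation (16) then gives

$$\dot Q_\perp\ \ge\ -2s\phi+2(\varepsilon^2-1)\phi\,r^2\Omega\ =\ 2(\varepsilon^2-1)\phi\,Q_\perp-2\varepsilon^2s\phi .\tag{26}$$

By (25) and $\alpha<1$, we have $s\phi<s_0e^{-2t}$ for $t>0$. The first form of (26) now shows that
$$Q_\perp\ge s_0-2\int_0^\infty s\phi\,dt>0 .$$
Since $Q_\perp$ is also bounded above, integrating the second form gives $\int_0^\infty\phi\,dt<\infty$.

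**Survival of the overlap.** Put $R_+=R+\varepsilon\,n\cdot v$, $R_-=R-n\cdot v/\varepsilon$ and $g=\phi/(1+\varepsilon^2)$. Equations (14) become

$$\dot R_+=-(1+\varepsilon^2)R_++\varepsilon^2g\,(R_--R_+),\qquad\dot R_-=g\,(R_+-R_-).$$

Initially $R_+>0$ and $R_-=0$. The off-diagonal coefficients are positive, so both variables are positive for $t>0$. It follows that
$$R_-(t)\ge R_-(1)\exp\Big(-\int_1^\infty g\,dt'\Big)>0\qquad(t\ge1).$$
Since $R=(R_++\varepsilon^2R_-)/(1+\varepsilon^2)$ and $Q$ is bounded, the claims about $R$ and $E_{\rm g}$ follow.

**The bound for actual learners.** Condition on the inputs, the labels and the learner's randomness. The component of $\mathbf B$ orthogonal to all inputs is then uniformly oriented in $N-p$ dimensions, and contributes $o(1)$ to $R$. The smallest non-zero eigenvalue of $C$ tends to $(\varepsilon-1)^2$. The component of $\mathbf J$ in the span of the inputs therefore has squared length at most $\langle x^2\rangle/(\varepsilon-1)^2+o(1)$. ∎

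### 3.6 Arbitrary Forecasts

It remains to prove Theorem 4. We may assume $k\ge2$, since more observables can only help a forecast.

A protocol sends $\mathbf J_0$ to $e^{\tau C}\mathbf J_0+H(C)\mathbf b$, where $H$ is a finite linear combination of exponentials. Every such pair $(\tau,H)$ can be realized, using the translations which appear in (3). By Appendix A.1,

$$R\to c\int H\,d\hat\nu,\qquad Q\to\int e^{2\tau\lambda}d\nu+c^2\int H^2\,(\lambda+\gamma)\,d\hat\nu .\tag{27}$$

The Cauchy–Schwarz inequality gives $|R|/\sqrt Q\le\cos(\pi E_*)$ in the limit. The forecast $\frac12$ therefore errs by at most $\frac12-E_*$.

For the lower bound, let $\mathcal E_\tau=\{e^{\tau\lambda}f:\deg f\le k\}\subset L^2(\hat\nu)$, and let $\lambda_+=(1+\varepsilon)^2$. Fix a small $\delta>0$. On polynomials of degree at most $k$, the $L^2(\hat\nu)$ norm is bounded by a constant times its restriction to $[\lambda_+-\delta/2,\lambda_+]$. Unit vectors in $\mathcal E_\tau$ thus have squared norm $O(e^{-\tau\delta})$ on $\lambda\le\lambda_+-\delta$, uniformly.

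Since $\delta$ is arbitrary and $\hat\nu$ has no atoms, the projection of $H_*=1/(\lambda+\gamma)$ onto $\mathcal E_\tau$ tends to zero as $\tau\to\infty$. Sums of exponentials are dense in $L^2(\hat\nu)$, and a dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. For large $\tau$ there is consequently a sum of exponentials $H\perp\mathcal E_\tau$ as close to $H_*$ as we wish.

Now choose two first protocols which produce

$$\mathbf J_\pm=e^{\tau C}\big(\mathbf J_0\pm L\,H(C)\mathbf b\big).$$

By (28) below and $H\perp\mathcal E_\tau$, all linear observables in (4) tend to zero for both students. The limits of the quadratic observables do not depend on the sign. By Appendix A.2, the two students also have the same $P$ and $\mathcal A$.

Let the second protocol be $\mathsf F(-\tau)$. Any level-$k$ forecast returns the same number in the two cases, while the final students are $\mathbf J_0\pm LH(C)\mathbf b$. By (27), their errors approach $E_*$ and $1-E_*$ as $L\to\infty$ and $H\to H_*$. The worst-case error is thus at least $\frac12-E_*$. ∎

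## 4 Discussion

We have shown that the batch equations of Coolen and Saad admit no accuracy guarantee which is uniform over linear learning protocols, at any finite $\alpha$. Their predictions can lie outside what any learner can achieve. Adding the observables (4) does not remove this effect at any finite level. For Gaussian inputs, no other way of forecasting from these observables beats a constant guess in the worst case.

The mechanism is visible at level 1. A real student stores its history in the entries $\mu_2,\mu_3,\dots$, which is what allows its phases to be undone in a different order. The closure replaces these entries by $rv,r^2v,\dots$, so they turn whenever $v$ turns. The ensemble used for this replacement depends on the teacher. Repeated cycles convert the discrepancy into overlap with the teacher, at no cost in entropy. A closure whose ensemble depended only on inputs and labels would obey (1) automatically, since sampling from it would itself be a learning algorithm.

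None of this conflicts with the agreement between theory and simulation found in [2], which concerns fixed rules. Several questions remain. Firstly, our proof gives no bound on the total duration of the protocol in Theorem 1, and it would be useful to know how this must grow with $\alpha$ and $k$. Secondly, we do not know whether a single time-independent rule, or a bounded one, can produce a prediction which violates (1). Thirdly, on-line learning at a finite rate leaves the conditionally-Gaussian family, and will require a different argument.

## Appendix A: Averages over the Training Set

Here the inputs are independent standard Gaussian vectors, forming the rows of a $p\times N$ matrix $\Xi$. We put $K=\Xi\Xi^\top/p$, and regard $x,y,\hat y$ as vectors in $\mathbb R^p$. All limits are in probability. We use two standard facts:

- The empirical spectral law of $C$ tends to $\nu$, and its extreme non-zero eigenvalues tend to $(1\pm\varepsilon)^2$ [13].
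- Let a unit vector be uniformly oriented in a space of growing dimension. Its overlap with a fixed unit vector tends to zero, and its quadratic form in a matrix of bounded norm differs from the normalized trace by $o(1)$.

### A.1 Spectral Averages

For continuous $f$ we claim that

$$\mathbf B\cdot f(C)\mathbf B\to\int f\,d\nu,\qquad\mathbf B\cdot f(C)\mathbf b\to c\int f\,d\hat\nu,\qquad\mathbf b\cdot f(C)\mathbf b\to c^2\int f\,(\lambda+\gamma)\,d\hat\nu .\tag{28}$$

The first limit follows from rotation invariance. For the others, write $\mathbf b=c\,C\mathbf B+c'\hat{\mathbf b}$ with $\hat{\mathbf b}=\Xi^\top\hat y/p$. Then

$$\mathbf B\cdot f(C)\hat{\mathbf b}=\frac{y\cdot f(K)\hat y}p,\qquad\hat{\mathbf b}\cdot f(C)\hat{\mathbf b}=\frac{\hat y\cdot Kf(K)\hat y}p .$$

Given $y$, the law of $K$ is invariant under conjugation by orthogonal matrices which fix $y$. Also $y\cdot\hat y/p\to0$ and $|\hat y|^2/p\to1$. The two expressions therefore tend to $0$ and to $\lim p^{-1}\mathrm{tr}\,Kf(K)=\varepsilon^2\int f\,d\hat\nu$. Since $\gamma=\varepsilon^2c'^2/c^2$, this proves (28).

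The vector $h-cT\beta$ has the single non-zero entry $(0,\varepsilon c')$, at position 1. The limits (28) thus equal $(\beta,f(T)\beta)$, $(\beta,f(T)h)$ and $(h,f(T)h)$, as asserted in Section 2.2. For an independent uniform unit vector $\mathbf J_0$, we have $\mathbf J_0\cdot f(C)\mathbf J_0\to\int f\,d\nu$, while its overlaps with $f(C)\mathbf B$ and $f(C)\mathbf b$ tend to zero.

### A.2 The Field Distribution and the Green's Function

Let $\mathbf J=e^{\tau C}\mathbf J_0+H(C)\mathbf b$, and condition on $\mathbf J_0$ and $y$. If an orthogonal matrix $O$ fixes $y$ and $\hat y$, the map $\Xi\mapsto O\Xi$ preserves the law of $\Xi$ and leaves $C$, $\mathbf b$ and $\mathbf J$ unchanged. So $x=\Xi\mathbf J$ is the sum of its projection onto $\mathrm{span}(y,\hat y)$ and a uniformly oriented orthogonal vector.

The limiting $P[x|y]$ is therefore Gaussian. Its mean is fixed by $\langle xy\rangle$ and $\langle x\,\mathrm{sgn}(y)\rangle$, and its variance is then fixed by $\langle x^2\rangle$. The variance is at least $\int\lambda e^{2\tau\lambda}d\nu>0$.

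The Green's function of [1], tested against bounded Lipschitz functions $f(x,y)$ and $g(x,y)$, is

$$\mathcal A[f,g]=\lim\frac1{p^2}\sum_{i\ne l}(\boldsymbol\xi^i\cdot\boldsymbol\xi^l)f_ig_l=\lim\frac{f\cdot Kg}p-\varepsilon^2\langle fg\rangle .$$

Condition on $x$ as well. The law of $K$ remains invariant under conjugation by orthogonal matrices which fix $S=\mathrm{span}(y,\hat y,x)$ pointwise. Let $f_S,g_S$ be the projections of $f,g$ onto $S$. Since $p^{-1}\mathrm{tr}K\to\varepsilon^2$,

$$\frac{f\cdot Kg}p=\frac{f_S\cdot Kg_S}p+\varepsilon^2\,\frac{(f-f_S)\cdot(g-g_S)}p+o(1).$$

The limiting Gram matrix of $y,\hat y,x$ is non-singular. The last term and the coefficients of $f_S,g_S$ therefore have limits determined by $P$. The matrix elements of $K/p$ between $y$, $\mathrm{sgn}(y)$ and $x$ either have limits given by (28), or equal $\mathbf B\cdot C^2\mathbf J$, $\mathbf b\cdot C\mathbf J$ or $\mathbf J\cdot C^2\mathbf J$. Hence the observables of level 2 determine $\mathcal A$.
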